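# Phase Transitions of the Infeasible Central Surface in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infeasible interior point algorithm for a semidefinite program (SDP) may reduce the infeasibility $\theta$ faster than the complementarity parameter $\nu$. We ask how the solution approached by the infeasible centers depends on the exponent $p>1$ in $\theta=\nu^p$. For an SDP with a primal-dual solution and a bounded primal solution set, the primal limit is a step function of $p$ with finitely many rational breakpoints. Strict complementarity excludes breakpoints below 2, and singularity degree at most one excludes breakpoints above 2. Both restrictions are sharp. With singularity degree at most two, every step function with rational breakpoints and values in the relative interior of a compact spectrahedron occurs. There can be $2^{\Omega(n)}$ well separated limits, even under strict complementarity, and it is NP-hard to decide whether the limit depends on $p$. Away from the breakpoints, the inexact algorithm of Zhou and Toh follows these limits to any prescribed accuracy if its neighborhood is narrow and its steps are short.

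**Key Words.** semidefinite programming, infeasible interior point method, surface of centers, singularity degree, analytic center.

**AMS subject classifications.** 90C22, 90C51

## 1 Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, and $U\bullet V=\mathrm{Tr}(U^TV)$. Given a surjective linear map $\mathcal A:\mathcal S^n\to\mathbb R^m$, we study the SDP

$$\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\}\tag{1.1}$$

and its dual

$$\max\{b^Ty:\ \mathcal A^*y+Z=C,\ Z\succeq0\}.\tag{1.2}$$

A *solution* is a feasible triple $(X_*,y_*,Z_*)$ with $X_*Z_*=0$. It is *strictly complementary* if $X_*+Z_*\succ0$. We do not require strictly feasible points. Our standing hypothesis is the following.

**Assumption A.** A solution exists, and the optimal set $\mathcal X_*$ of (1.1) is bounded.

Start from $X_0=Z_0=\rho I$ and any $y_0$, with residuals $R_0^p=\mathcal AX_0-b$ and $R_0^d=\mathcal A^*y_0+Z_0-C$. The inexact algorithm of Zhou and Toh [13] stays near the solutions of

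$$\mathcal AX-b=\theta R_0^p,\qquad \mathcal A^*y+Z-C=\theta R_0^d,\qquad XZ=\nu\rho^2I,\qquad X,Z\succ0.\tag{1.3}$$

A step of length $\alpha$ multiplies $\theta$ by $1-\alpha\eta_1$ and $\nu$ by $1-\alpha\eta_2$, where $\eta_1\ge\eta_2$ are chosen by the user. For short steps, therefore, $\theta=\nu^p$ with $p$ close to $\eta_1/\eta_2$. The polynomial bound of [13] holds for every fixed choice of these parameters, but boundedness of the iterates is established there only for $\theta=\nu$ (see Remarks 2 and 4 of [13]). This leads to our question: *does the ratio $\eta_1/\eta_2$ change which solution is found, and in what ways can it do so?*

For linear programming, the surface of centers and its boundary were studied by Mizuno, Todd and Ye [8]. For SDP, the results on limit points known to us concern paths with one parameter. The central path of a strictly feasible pair converges [5]. Its limit is the analytic center of the solution set under strict complementarity [7], but not in general [5]. Basu and Mohammad-Nezhad [2] bound its algebraic degree and its rate of convergence. Lu and Monteiro [6] treat weighted infeasible paths under strict complementarity. Sremac, Woerdeman and Wolkowicz [9] prove convergence of an infeasible path for feasibility problems, and show that it can miss the analytic center. Tsuchiya et al. [12] do use two parameters, the primal and the dual perturbation, but their subject is the limiting optimal value in the presence of a duality gap.

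We show that the primal limit $\Lambda(p)$ is a step function, and we determine which step functions occur. The answer depends on strict complementarity and on the singularity degree $d$ of the constraints of (1.1), defined in Section 3. The possible positions of jumps are exactly as follows.

| | strictly complementary | general |
|---|---|---|
| $d=0$ | none | none |
| $d\le1$ | none | $\mathbb Q\cap(1,2]$ |
| $d\le2$, or $d$ unrestricted | $\mathbb Q\cap[2,\infty)$ | $\mathbb Q\cap(1,\infty)$ |

In the three nonempty cases, the solution set, the jumps and the values between them can all be prescribed. Linear programs are strictly complementary and have $d\le1$, so they have no jumps.

Section 2 proves that $\Lambda$ is a step function, and Section 3 proves the restrictions in the table. Section 4 transfers the results to the algorithm of [13]. Section 5 contains the realization theorem, the exponential examples and the hardness result. These rest on one lemma, which is proved in Section 6. Section 7 concludes.

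The norm $\|\cdot\|$ is the Frobenius norm. In Sections 2 and 3, constants in estimates involving $\theta$ and $\nu$ may depend on the problem. For positive definite matrices, $U\sim V$ means that all eigenvalues of $V^{-1}U$ tend to 1.

## 2 The Infeasible Central Surface and Its Limits

In Sections 2 and 3 we divide $b,C,X,y,Z$ by $\rho$, and so take $\rho=1$. Let $L=\ker\mathcal A$, let $(X_*,y_*,Z_*)$ be any solution, and let $X'$ be any feasible point of (1.1). The linear equations in (1.3) say that

$$X\in(1-\theta)X'+\theta I+L,\qquad Z\in(1-\theta)Z_*+\theta I+L^\perp.\tag{2.1}$$

For $\theta\in(0,1]$, both affine spaces contain positive definite matrices. Hence (1.3) defines a central point of a strictly feasible pair. It has a unique solution, which is continuous in $(\theta,\nu)$. We denote its primal part by $X(\theta,\nu)$.

**Lemma 2.1** *Let $X=X(\theta,\nu)$ and $Y=X^{-1}=Z/\nu$. For $0<\theta\le\nu\le1/2$,*

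$$X=O(1),\quad Z_*\bullet X=O(\nu),\quad X_*\bullet Y=O(1),\quad X'\bullet Y=O(1/\nu),\quad \mathrm{Tr}\,Y=O(1/\theta).$$

*Every accumulation point of $X$ as $\nu\to0$ lies in the relative interior of $\mathcal X_*$.*

**Proof.** Put $X_\theta=(1-\theta)X'+\theta I$ and $Z_\theta=(1-\theta)Z_*+\theta I$. By (2.1), $(X-X_\theta)\bullet(Z-Z_\theta)=0$, that is,

$$X\bullet Z_\theta+\nu\,X_\theta\bullet Y=n\nu+X_\theta\bullet Z_\theta.$$

The right side is $O(1)$, and it is $O(\nu)$ when $X'=X_*$. All terms on the left are nonnegative, which gives the last four estimates.

If $X$ were unbounded, a limit of $X/\|X\|$ would be a nonzero $H\succeq0$ with $H\in L$ and $Z_*\bullet H=0$. This is a recession direction of $\mathcal X_*$, contrary to Assumption A.

An accumulation point $\bar X$ is feasible and has $Z_*\bullet\bar X=0$, so it is optimal. The bound $X_*\bullet Y\le c$ implies $X_*\preceq cX$. Thus the range of $\bar X$ contains that of every $X_*\in\mathcal X_*$, which characterizes the relative interior. □

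**Remark 1.** Boundedness of $\mathcal X_*$ is necessary for our question. If $H\ne0$ is a recession direction of $\mathcal X_*$, then (2.1) gives $H\bullet X^{-1}=(\theta/\nu)\mathrm{Tr}\,H$. Hence $\|X\|\to\infty$ whenever $\theta/\nu\to0$.

For a matrix $M$ with positive eigenvalues $\lambda_i$, let $\psi(M)=\sum_i(\lambda_i-1-\ln\lambda_i)\ge0$.

**Lemma 2.2** *If $X,Z,U,V\succ0$ and $UV=\nu I$, then*

$$\psi(U^{-1}X)+\psi(V^{-1}Z)=\psi(XZ/\nu)-(X-U)\bullet(Z-V)/\nu.$$

**Proof.** For matrices of order $n$, both sides equal $(V\bullet X+U\bullet Z)/\nu-2n-\ln\det(XZ/\nu)$. □

We call $p>1$ *noncritical* if $X(\theta,\nu)$ has a limit as

$$\nu\to0,\qquad \ln\theta/\ln\nu\to p,\tag{2.2}$$

and we denote the limit by $\Lambda(p)$. Otherwise $p$ is *critical*.

**Theorem 2.1** *Under Assumption A there are at most $2^{O(n^2)}$ critical exponents. Each is rational and at most $2^{O(n^2)}$. On every interval free of critical exponents, $\Lambda$ is constant, with value in the relative interior of $\mathcal X_*$.*

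**Proof.** Let $f(\theta,\nu)$ be an entry of $X(\theta,\nu)$, for $0<\theta\le\nu\le1/2$. Substitute $X=GG^T$ and $Z=HH^T$ in (1.3), and sum the squares of the equations. This describes the graph of $f$ by an existential formula with $K=O(n^2)$ quantified variables, three free variables, and a bounded number of polynomials of bounded degree. By [3, Theorem 14.16], such a formula is equivalent to a quantifier-free one with $2^{O(K)}$ polynomials of degree $2^{O(K)}$.

The graph has empty interior, so the product of the nonzero polynomials vanishes on it. We obtain an identity

$$\sum_{(i,j)\in E}\theta^i\nu^jP_{ij}\big(f(\theta,\nu)\big)=0,\tag{2.3}$$

where $E\ne\emptyset$, the $P_{ij}$ are nonzero polynomials, and $0\le i,j\le D=2^{O(n^2)}$.

The concave function $p\mapsto\min_{E}(pi+j)$ has at most $D$ breakpoints, each rational and at most $D$. Let $J\subset(1,\infty)$ be a compact interval containing none of them. A single pair $(i,j)$ is the unique minimizer throughout $J$. Divide (2.3) by $\theta^i\nu^j$. Since $f$ is bounded, $P_{ij}(f)$ tends to zero uniformly on

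$$\{(\nu^p,\nu):\ p\in J,\ 0<\nu\le\epsilon\}$$

as $\epsilon\to0$. These sets are connected and nested, and $P_{ij}$ has finitely many roots. Hence $f$ tends to one root, uniformly for $p\in J$.

Applying this to every entry shows that only breakpoints can be critical, and that $\Lambda$ is constant between them. Suppose a breakpoint $q$ is noncritical. Take $p_l\to q$ from either side, and choose $\nu_l\to0$ with $X(\nu_l^{p_l},\nu_l)-\Lambda(p_l)\to0$. Then both neighboring values of $\Lambda$ equal $\Lambda(q)$. Lemma 2.1 gives the assertion about the relative interior. □

## 3 The Exponent Two

The *singularity degree* of the constraints of (1.1), introduced by Sturm [10], is the least number of facial reduction steps that they need. Explicitly, it is the least $d$ for which there are subspaces $\mathbb R^n=V_0\supseteq\cdots\supseteq V_d$ and matrices $W_1,\dots,W_d\in\mathcal S^n$ such that:

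- $W_i\bullet X=0$ whenever $\mathcal AX=b$;
- the quadratic form $W_i$, restricted to $V_{i-1}$, is positive semidefinite with kernel $V_i$;
- some feasible $X$ has range $V_d$.

Thus $d=0$ means that (1.1) is strictly feasible. The *analytic center* $X^a$ maximizes the product of the nonzero eigenvalues over the relative interior of $\mathcal X_*$.

**Theorem 3.1** *Let Assumption A hold, and let $\nu\to0$ with $\theta/\nu\to0$.*

*(a) If a strictly complementary solution exists and $\theta/\nu^2\to\infty$, then $X(\theta,\nu)\to X^a$.*

*(b) If $d\le1$, there is a matrix $X^r$, independent of $\rho$, such that $X(\theta,\nu)\to X^r$ whenever $\theta/\nu^2\to0$. If $d=0$, the condition $\theta/\nu^2\to0$ can be dropped.*

*(c) If $d\le1$ and a strictly complementary solution exists, then $X^r=X^a$.*

Parts (a) and (b) come from one estimate, applied to two different partitions. After an orthogonal change of basis, partition all matrices into blocks indexed by 1 and 2. Let

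$$L_1=\{K:\ \mathrm{diag}(K,0)\in L\},\qquad \delta=X_{11}\bullet(Y_{11}-X_{11}^{-1}).$$

Since $Y=X^{-1}$, we have $Y_{11}\succeq X_{11}^{-1}$. Hence $\delta\ge0$, and $\delta\to0$ implies $Y_{11}\sim X_{11}^{-1}$.

**Lemma 3.1** *Suppose $X'=\mathrm{diag}(X'_{11},0)$ is feasible and $X_{22}=O(\beta)$, where $\theta\le\beta\le1$. Then there are $\tilde U\in X'_{11}+L_1$ and $H\in L$, with $H_{22}=0$ and $H=O(\sqrt\beta)$, such that*

$$X=\mathrm{diag}(\tilde U,0)+H+O(\beta),\tag{3.1}$$

$$\delta=O\Big(|Z_*\bullet H|/\nu+\sqrt\beta\,(1+\|Y_{11}\|)+\beta\sqrt{\|Y_{11}\|/\theta}\Big).\tag{3.2}$$

**Proof.** As $X$ is bounded and positive definite, $X_{12}=O(\sqrt\beta)$. The matrix $E=X-(1-\theta)X'-\theta I$ lies in $L$, and $E_{22}=O(\beta)$.

A fixed linear map has a bounded right inverse on its range. So there is $E'\in L$ with $E'_{22}=E_{22}$ and $E'=O(\beta)$. For the same reason there is $H\in L$ with $H_{22}=0$, $H_{12}=(E-E')_{12}$ and $H=O(\sqrt\beta)$. Then $E-E'-H$ lies in $L$ and is supported on the $(1,1)$ block. This proves (3.1).

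Taking the trace of $(XY)_{11}=I$ gives $\delta=-X_{12}\bullet Y_{12}$. Since $X_{12}=H_{12}+O(\beta)$,

$$-2\delta=Y\bullet H-Y_{11}\bullet H_{11}+O(\beta\|Y_{12}\|).$$

By (2.1), every $H\in L$ satisfies

$$Y\bullet H=\big((1-\theta)Z_*\bullet H+\theta\,\mathrm{Tr}\,H\big)/\nu.\tag{3.3}$$

Finally, $\|Y_{12}\|^2\le\mathrm{Tr}\,Y_{11}\,\mathrm{Tr}\,Y_{22}=O(\|Y_{11}\|/\theta)$ by Lemma 2.1. Together these give (3.2). □

**Proof of Theorem 3.1.** In either partition below, an empty first block means $\mathcal X_*=\{0\}$, and there is nothing to prove.

(a) Take a strictly complementary solution. Let the two blocks correspond to the ranges of $X_*$ and $Z_*$. Lemma 2.1 gives $X_{22}=O(\nu)$ and $Y_{11}=O(1)$. Apply Lemma 3.1 with $X'=X_*$ and $\beta=\nu$. Here $Z_*\bullet H=0$, so

$$\delta=O\big(\sqrt\nu+\nu/\sqrt\theta\big)\to0.$$

Let $\mathrm{diag}(\bar U,0)$ be an accumulation point of $X$. Then $\bar U\succ0$, and $Y_{11}\to\bar U^{-1}$ along the corresponding sequence. For $K\in L_1$, (3.3) gives $Y_{11}\bullet K=(\theta/\nu)\mathrm{Tr}\,K\to0$. Thus $\bar U^{-1}\perp L_1$. This is the optimality condition for maximizing $\ln\det U$ over $(X_*)_{11}+L_1$, so the accumulation point is $X^a$.

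(b) Let the first block correspond to $V_d$, and let $X'$ be feasible with range $V_d$. If $d=1$, then $W_1\bullet X=\theta\,\mathrm{Tr}\,W_1$ by (2.1), so $X_{22}=O(\theta)$. Lemma 2.1 gives $Y_{11}=O(1/\nu)$. Lemma 3.1 with $\beta=\theta$ now yields

$$\delta=O(\sqrt\theta/\nu)\to0,\qquad \tilde U-X_{11}=O(\sqrt\theta)=o(\nu).$$

If $d=0$, there is no second block. Then $\delta=0$, and $\tilde U=X-\theta(I-X')$ satisfies $\tilde U-X=o(\nu)$ as soon as $\theta/\nu\to0$.

In both cases put $\tilde V=Z_{11}-\theta(I-Z_*)_{11}$. By (2.1), the pair $(\tilde U,\tilde V)$ satisfies the linear constraints of the facially reduced problem,

$$U\in X'_{11}+L_1,\qquad V\in(Z_*)_{11}+L_1^\perp.\tag{3.4}$$

For some $c>0$ we have $X_{11}\succeq Y_{11}^{-1}\succeq c\nu I$. We also have $Z=\nu X^{-1}\succeq c\nu I$, because $X$ is bounded. Therefore

$$\tilde U\sim X_{11},\qquad \tilde V\sim Z_{11}=\nu Y_{11}\sim\nu X_{11}^{-1}.$$

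In particular, (3.4) is strictly feasible and $\psi(\tilde U\tilde V/\nu)\to0$.

Let $(U(\nu),V(\nu))$ be the central path of (3.4). The inner product $(\tilde U-U(\nu))\bullet(\tilde V-V(\nu))$ is zero, so Lemma 2.2 gives $\tilde U\sim U(\nu)$. The central path of a strictly feasible pair converges [5]. Hence $X\to X^r:=\mathrm{diag}(\lim U(\nu),0)$, a limit that does not involve the starting point.

(c) The $(1,1)$ blocks of a strictly complementary solution form a strictly complementary solution of (3.4). A strictly feasible pair with such a solution has a central path that converges to the analytic center [7, Theorem 3.5]. □

## 4 The Inexact Infeasible Algorithm

We recall the facts that we need from [13]. The algorithm has parameters $\gamma_1,\gamma_2\in(0,1)$ and error tolerances with finite sum $\bar\sigma>0$. Its step lengths are at most $\bar\alpha=\min\{1,1/(\eta_1(1+\bar\sigma))\}$. Its starting point is assumed to satisfy

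$$X_*,Z_*\preceq(1-\gamma_1)\rho I,\qquad \mathrm{Tr}\,X_*+\mathrm{Tr}\,Z_*\le n\rho\tag{4.1}$$

for some solution. Then $\nu_k\to0$, by Theorem 5.1 of [13].

Normalize again to $\rho=1$. All iterates lie in a neighborhood $\mathcal N$, which also contains the centers with $\theta\le\nu$. At a point of $\mathcal N$ we have $\|Z^{1/2}XZ^{1/2}-\nu I\|\le\gamma_2\nu$, and $(X-\theta P,Z-\theta D)$ satisfies (2.1) for some $P,D$ with $\|P\|,\|D\|\le\gamma_1$. The proof of Lemma 2.2 of [13] shows that such a point, with $\nu\le1$, satisfies

$$\theta(\mathrm{Tr}\,X+\mathrm{Tr}\,Z)\le8n\nu/(1-\gamma_1).\tag{4.2}$$

**Theorem 4.1** *Let Assumption A and (4.1) hold, let $\eta_1>\eta_2$, and put*

$$p_-=\frac{\eta_1}{\eta_2},\qquad p_+=\frac{p_-}{1-\bar\alpha\eta_1},\qquad \varepsilon=2\sqrt{\gamma_2^2+33n\gamma_1}.$$

*Suppose $\varepsilon<1$ and $[p_-,p_+]$ contains no critical exponent. Then, for all admissible errors in the search directions, $\{X_k\}$ is bounded and each accumulation point $\bar X$ satisfies*

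$$(1-\varepsilon)\Lambda(p_-)\preceq\bar X\preceq(1+\varepsilon)\Lambda(p_-).$$

**Proof.** For $0\le\alpha\le\bar\alpha$ we have

$$(1-\alpha\eta_2)^{p_+}\le1-\alpha\eta_1\le(1-\alpha\eta_2)^{p_-}.$$

The right inequality is Bernoulli's, and the left follows from $s\le-\ln(1-s)\le s/(1-s)$. Hence $\ln\theta_k/\ln\nu_k\in[p_-,p_+]$. Let $(U_k,V_k)$ be the center with parameters $(\theta_k,\nu_k)$. By compactness of this interval and Theorem 2.1, $U_k\to\Lambda(p_-)$.

The matrices $X_k-U_k-\theta_kP$ and $Z_k-V_k-\theta_kD$ are orthogonal. Since $\varepsilon<1$ forces $\gamma_1,\gamma_2<1/2$, (4.2) gives

$$-(X_k-U_k)\bullet(Z_k-V_k)\le\gamma_1\theta_k\mathrm{Tr}(X_k+Z_k+U_k+V_k)+\gamma_1^2\theta_k^2\le33n\gamma_1\nu_k.$$

Also $\psi(X_kZ_k/\nu_k)\le\gamma_2^2$, because $s-\ln(1+s)\le s^2$ for $|s|\le1/2$. By Lemma 2.2, $\psi(U_k^{-1}X_k)\le\varepsilon^2/4$. As $s-\ln(1+s)\ge\min\{s^2,1\}/4$ for $s>-1$, it follows that $(1-\varepsilon)U_k\preceq X_k\preceq(1+\varepsilon)U_k$. □

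**Remark 2.** For any noncritical $p$, the condition on $[p_-,p_+]$ holds if $\eta_1=p\eta_2$ is small enough. The limits constructed in the next section do not depend on $\rho$, so (4.1) can always be arranged for them.

## 5 Prescribing the Limits

Let $S(x)$ be an affine symmetric matrix function of $x\in\mathbb R^r$. Suppose that $\mathcal K=\{x:S(x)\succeq0\}$ is compact and $\mathcal K^\circ=\{x:S(x)\succ0\}$ is nonempty. Every nonempty compact spectrahedron is affinely isomorphic to such a set $\mathcal K$, and $\mathcal K^\circ$ corresponds to its relative interior.

**Theorem 5.1** *Let $1<q_1<\cdots<q_k$ be rational, put $q_0=1$ and $q_{k+1}=\infty$, and let $x^0,\dots,x^k\in\mathcal K^\circ$, not necessarily distinct. There are an SDP satisfying Assumption A and an affine bijection $\iota:\mathcal K\to\mathcal X_*$ such that, for every $\rho>0$, each $p\in(q_j,q_{j+1})$ is noncritical and*

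$$\Lambda(p)=\iota(x^j),\qquad j=0,\dots,k.$$

*The SDP can be chosen with any one of the following properties:*

*(a) $d\le2$;*

*(b) $d\le2$ and a strictly complementary solution, provided $q_1=2$;*

*(c) $d\le1$, provided $q_k=2$.*

Since consecutive points $x^j$ may coincide, it is no loss to list 2 among the $q_j$ in (b) and (c). Theorems 2.1, 3.1 and 5.1 together prove the table in Section 1. Part (b) is consistent with Theorem 3.1(a), because the analytic center depends on how $\mathcal K$ is represented.

**Theorem 5.2** *The following hold for every $\rho>0$, within the class of SDPs that satisfy Assumption A and have $d\le2$.*

*(a) There is an absolute constant $\bar x\in(0,1)$ with this property. For each $k$, some strictly complementary SDP of order $O(k)$ has optimal set affinely isomorphic to $[-1,1]^k$, and its limit $\Lambda(p)$ runs through all $2^k$ points of $\{-\bar x,\bar x\}^k$ as $p$ runs through $(2,6)$.*

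*(b) For each $k\ge2$, some strictly complementary SDP of order $O(k)$ has a jump of $\Lambda$ at $2^k$.*

*(c) It is NP-hard to decide whether $\Lambda$ is nonconstant, even for rational SDPs in this class whose optimal set is a segment.*

Our examples are assembled from $2\times2$ blocks. That an off-diagonal entry can move the limit away from the analytic center is the mechanism of the examples in [5, 9]. Towers of such blocks are the standard representation of geometric means [4]. Piecewise linear recursions for orders of magnitude were used in [1] to construct complicated central paths in linear programming.

**Circuits.** A *circuit* is an SDP whose affine space $\{X:\mathcal AX=b\}$ is the image of a block diagonal affine matrix function $M(x,u)$. Here $u=(g,u_1,u_2,\dots)$. The first two blocks are $S(x)$ and the scalar $g$. Each further variable $u_i$ is introduced by a *gate*, written $u_i=\Gamma(a,a')$, which adds the blocks

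$$\begin{pmatrix}a&u_i\\u_i&a'\end{pmatrix}\quad\text{and}\quad(u_i).$$

Each *input* $a,a'$ is of one of three kinds:

- the constant $0$;
- an affine function $\ell(x)$ that is positive on $\mathcal K^\circ$, possibly the constant 1;
- a nonempty sum of earlier variables from $u$.

The two inputs may not both be of the first kind, nor both of the second.

We allow three additions. There may be scalar blocks $\ell(x)$. There may be *guards*, which are scalar blocks $t-u_i$ with $t=\Gamma(0,1)$. Finally, a gate $u_i=\Gamma(0,\ell)$ may be *shifted*, meaning that its off-diagonal entries are replaced by $u_i-g$.

For a given $p$, define the *order* and the *weight* of inputs and variables recursively:

| | $0$ | $\ell$ | $g$ | a sum | $\Gamma(a,a')$ |
|---|---|---|---|---|---|
| order, $\mathrm{ord}$ | $p$ | $0$ | $1$ | least order of a summand | $\frac12(\mathrm{ord}\,a+\mathrm{ord}\,a')$ |
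| weight, $w$ | $1$ | $\ell(x)$ | $1$ | weight of the summands of least order | $\sqrt{w(a)w(a')}$ |

A shifted gate follows this rule when $p<2$. When $p>2$, its variable has order 1 and weight 1.

We call $p$ *regular* if, in every sum, the summands of least order have equal weights and are the same summands for all exponents near $p$. If shifted gates are present, we also require $p\ne2$. For regular $p$ put

$$\Phi_p(x)=-\ln\det S(x)-{\sum}'\ln\ell(x)-3\,{\sum}''\ln w(u_i).\tag{5.1}$$

The first sum runs over the scalar blocks $\ell$ and, when $p>2$, over the shifted gates. The second runs over all other gates. Each weight is a product of nonnegative powers of functions $\ell$. Hence $\Phi_p$ is strictly convex on $\mathcal K^\circ$ and has a unique minimizer $x(p)$.

**Lemma 5.1** *Consider a circuit satisfying Assumption A, and let $p>1$ be regular. Suppose that $\mathrm{ord}\,u_i>p/2$ for each guard $t-u_i$. Suppose also that $C\bullet M$ equals $cg$, with $c>0$, plus a linear form in gate variables of order greater than 1. Then, for every $\rho>0$, $p$ is noncritical and $\Lambda(p)=M(x(p),0)$.*

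We postpone the proof to Section 6.

A circuit is *guarded* if it has no shifted gates, if $g$ occurs in no sum with other variables, and if its guards are the blocks $t-u_i$ for all gates without a zero input. We use two diagonal objective matrices with entries in $\{0,1\}$. The matrix $C_1$ selects the scalar block $g$. The matrix $C_2$ selects all diagonal positions except those in $S(x)$ and those holding a function $\ell$.

**Lemma 5.2** *A guarded circuit with objective $C_1$ or $C_2$ satisfies Assumption A, has $\mathcal X_*=\{M(x,0):x\in\mathcal K\}$, and has $d\le2$. With $C_2$ it has a strictly complementary solution.*

**Proof.** If $M\succeq0$, the variables of gates with a zero input vanish. In particular $t=0$, and the guards force the other gate variables to vanish. So the feasible points are given by $x\in\mathcal K$ and $g\ge0$, and the optimal ones by $g=0$. The pair $(y,Z)=(0,C)$ completes each optimal point to a solution. Also $M(x,0)+C_2\succ0$ for $x\in\mathcal K^\circ$.

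Let $W_1$ be the diagonal matrix that selects the zero inputs. To build $W_2$, put 1 at each diagonal position that holds a gate variable or a sum of gate variables. At each guard $t-u_i$, put the number of occurrences of $u_i$ in those positions, which is positive. The inner product of this diagonal matrix with $M$ involves only variables of gates with a zero input. Cancel it by off-diagonal entries in the blocks of those gates, and call the result $W_2$.

Then $W_1\bullet M=W_2\bullet M=0$ identically. The off-diagonal entries of $W_2$ do not affect its restriction to $V_1=\ker W_1$. That restriction is therefore positive semidefinite, and its kernel $V_2$ is spanned by the positions of $S(x)$, of the functions $\ell$, and of $g$. A feasible point with $x\in\mathcal K^\circ$ and $g>0$ has range $V_2$. □

**Building blocks.** For a dyadic rational $\lambda\in(0,1)$, start with $\Gamma(a,a')$ and apply $\Gamma(\cdot,a)$ or $\Gamma(\cdot,a')$ according to the binary digits of $\lambda$. With one gate per digit, this produces a variable $[a,a']_\lambda$ of order $\lambda\,\mathrm{ord}\,a+(1-\lambda)\,\mathrm{ord}\,a'$ and weight $w(a)^\lambda w(a')^{1-\lambda}$.

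Our guarded circuits all begin with

$$t=\Gamma(0,1),\qquad t_1=\Gamma(0,t),\qquad t_2=\Gamma(0,g).$$

These have weight 1 and orders $p/2$, $3p/4$ and $(p+1)/2$. Any rational $q>1$ can be written as $q=2\lambda'/\lambda$ with dyadic $\lambda,\lambda'\in(0,1)$. The variables $e=[t_1,t]_\lambda$ and $f=[t_2,t]_{\lambda'}$ then satisfy

$$\mathrm{ord}\,e-\mathrm{ord}\,f=\lambda(p-q)/4.\tag{5.2}$$

Let $e,f$ be any variables of weight 1 and order greater than $p/2$. A *detector* for $(e,f)$, with affine functions $\ell^+$ and $\ell^-$, consists of the five gates in

$$\Gamma\Big(\Gamma\big(e,\Gamma(0,\ell^+)\big)+\Gamma\big(f,\Gamma(0,\ell^-)\big),\ t\Big).$$

The four inner gates have weights $(\ell^\pm)^{1/2}$ and $(\ell^\pm)^{1/4}$. The outer gate has weight $(\ell^+)^{1/8}$ or $(\ell^-)^{1/8}$. So the detector contributes to (5.1) the amount

$$-\tfrac94\ln(\ell^+\ell^-)-\tfrac38\begin{cases}\ln\ell^+,&\mathrm{ord}\,e<\mathrm{ord}\,f,\\ \ln\ell^-,&\mathrm{ord}\,e>\mathrm{ord}\,f.\end{cases}\tag{5.3}$$

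In every guarded circuit below, all gate variables have order at least $p/2$, with strict inequality for gates without a zero input. Thus Lemma 5.1 applies to every regular $p>1$ with objective $C_1$, and to every regular $p>2$ with objective $C_2$.

**Proof of Theorem 5.1.** For each $i\ge1$ we construct a *switch*. This is a group of gates that involves one affine function $\ell$, and contributes $-\beta_i(p)\ln\ell$ to the function minimized by the limit. The coefficient $\beta_i$ is a positive step function that does not depend on the choice of $\ell$.

(a) Use a guarded circuit with objective $C_1$. The $i$th switch is a detector for the pair (5.2) with $q=q_i$, $\ell^+=\ell$ and $\ell^-=1$. By (5.3), $\beta_i$ jumps at $q_i$ and nowhere else.

(b) Use a guarded circuit with objective $C_2$. For $q_i>2$ take the switch from (a). For $q_1=2$ take the single gate $\Gamma(0,\ell)$.

When $p<2$, Theorem 3.1(a) applies, and the limit maximizes the determinant of the nonzero part of $M(x,0)$. Each switch has $\ell$ exactly once on its diagonal, so $\beta_i=1$ on $(1,2)$. When $p>2$, Lemma 5.1 applies. It gives $\beta_1=3/2$, and for $i>1$ it gives the same $\beta_i$ as in (a).

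(c) Use objective $C_1$, and omit the guards and the gates $t,t_1,t_2$. Each switch begins with a shifted gate $s=\Gamma(0,\ell)$. For $q_k=2$ this is the entire switch, so $\beta_k=3/2$ for $p<2$ and $\beta_k=1$ for $p>2$. For $q_i=2\lambda'/\lambda<2$, add

$$e=[s,1]_\lambda,\qquad f=[g,1]_{\lambda'},\qquad \Gamma(e+f,1).$$

The difference $\mathrm{ord}\,e-\mathrm{ord}\,f$ equals $\lambda(p-q_i)/2$ for $p<2$, and $\lambda-\lambda'>0$ for $p>2$. At $q_i$ only the weight of the last gate changes, from $\ell^{\lambda/4}$ to 1. So $\beta_i$ jumps there.

In this circuit, feasibility forces $s=g$ at every shifted gate. If $g=0$, all other gate variables vanish in turn. Hence $\mathcal X_*=\{M(x,0):x\in\mathcal K\}$, and Assumption A holds with $Z_*=C_1$. Let $W_1$ select the zero inputs. Choose $x\in\mathcal K^\circ$, set $g$ and all shifted variables equal to 1, and give every other gate variable the value $\frac12\sqrt{aa'}$. This feasible point has range $\ker W_1$, so $d\le1$.

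We finish the three cases together. Add a zeroth switch consisting of a scalar block $\ell$, so that $\beta_0\equiv1$. For $i\ge1$, the function $\beta_i$ jumps at $q_i$, possibly at 2, and nowhere else.

The functions $\beta_0,\dots,\beta_k$ are linearly independent. Indeed, in a vanishing combination the jumps at the $q_i\neq2$ force the corresponding coefficients to be zero. The jump at 2 then removes its own coefficient, if there is one, and only the constant $\beta_0$ remains. Hence the square matrix $(\beta_{ij})$, where $\beta_{ij}$ is the value of $\beta_i$ on $(q_j,q_{j+1})$, is invertible.

Use $N$ copies of the $i$th switch, each with $\ell_i(x)=1+h_i^Tx/N$. On $(q_j,q_{j+1})$ the limit minimizes the strictly convex function

$$-\ln\det S(x)-N\sum_{i=0}^k\beta_{ij}\ln\ell_i(x).$$

The minimizers are the prescribed points precisely when

$$\nabla\ln\det S(x^j)+\sum_{i=0}^k\frac{\beta_{ij}\,h_i}{1+h_i^Tx^j/N}=0,\qquad j=0,\dots,k.$$

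At $1/N=0$ this is a nonsingular linear system in $(h_0,\dots,h_k)$. By the implicit function theorem it has solutions for all large integers $N$, and they remain bounded as $N\to\infty$. For large $N$, each $\ell_i$ is then positive on the compact set $\mathcal K$. The theorem follows with $\iota(x)=M(x,0)$. □

**Proof of Theorem 5.2.** (a) We fold the interval of exponents repeatedly, as in the sawtooth construction of [11]. In a guarded circuit with objective $C_2$, define

$$c_0=t_2,\qquad c_j=[c_{j-1},t]_{1/8},\qquad e_1=\Gamma(t_1,t),\qquad f_1=t_2,$$

$$e_{j+1}=\Gamma\big(\Gamma(e_j,f_j),t\big),\qquad f_{j+1}=\Gamma(e_j+f_j,c_j).$$

All these variables have weight 1, and $\mathrm{ord}\,c_j=(p+8^{-j})/2$. The differences $\delta_j=\mathrm{ord}\,e_j-\mathrm{ord}\,f_j$ satisfy

$$\delta_1=(p-4)/8,\qquad \delta_{j+1}=(|\delta_j|-8^{-j})/4.$$

In terms of $z_j=8^j\delta_j/2$, this reads

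$$z_1=(p-4)/2,\qquad z_{j+1}=2|z_j|-1.\tag{5.4}$$

The map $z\mapsto2|z|-1$ sends each of $(-1,0)$ and $(0,1)$ bijectively onto $(-1,1)$. By induction, the zeros of $z_1,\dots,z_k$ cut $(2,6)$ into $2^k$ intervals, and each sign pattern of $(z_1,\dots,z_k)$ occurs on exactly one of them.

Let $S(x)$ be diagonal with entries $1\pm x_j$ for $1\le j\le k$. Attach to each pair $(e_j,f_j)$ a detector with $\ell^\pm=2\pm x_j$. The resulting SDP has order $O(k)$, and every exponent in the $2^k$ open intervals is regular.

By (5.3), $\Phi_p$ is a sum of functions of one variable each. Its minimizer has $x_j(p)=-\bar x\,\mathrm{sign}\,z_j(p)$, where $\bar x$ minimizes

$$-\ln(1-x^2)-\tfrac94\ln(4-x^2)-\tfrac38\ln(2+x)$$

on $(-1,1)$. The derivative of this function at zero is $-3/16$, so $\bar x>0$.

(b) Take $S(x)=\mathrm{diag}(1+x,1-x)$ and objective $C_2$. Use one detector with $\ell^\pm=2\pm x$ for the pair (5.2), with $\lambda'=1/2$ and $\lambda=2^{-k}$. The limit changes from $\bar x$ to $-\bar x$ at $p=2^k$.

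(c) We reduce from 3-SAT. We may assume that the formula has $k$ variables, at least one clause, and no clause containing both a variable and its negation. In particular, some assignment falsifies it.

Use a guarded circuit with objective $C_1$ and $S(x)=\mathrm{diag}(1+x,1-x)$. Build the pairs $(e_j,f_j)$ of part (a), without their detectors. For all but finitely many $p>1$, the numbers (5.4) are nonzero. They then define the assignment in which variable $j$ is true exactly when $z_j(p)>0$. Every assignment arises on some interval.

Say that a pair $(e,f)$ *carries* the number $\mathrm{ord}\,e-\mathrm{ord}\,f$. Exchanging its members negates this number. If $(e,f)$ and $(e',f')$ carry $\delta$ and $\delta'$, then

$$\big(\Gamma(e,e'),\ \Gamma(a,a)\big),\qquad\text{where } a=\Gamma(f,e')+\Gamma(e,f'),$$

carries $\frac12\max\{\delta,\delta'\}$. Thus negation and disjunction of signs, and hence conjunction, each cost a bounded number of gates. We obtain a pair that carries a positive number if the assignment satisfies the formula, and a negative number otherwise. All weights so far equal 1. Attach one detector with $\ell^\pm=2\pm x$ to this pair.

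Orders are piecewise affine in $p$ with finitely many pieces, so all but finitely many exponents are regular. By Lemma 5.1, outside a finite set the limit is $-\bar x$ for satisfying assignments and $\bar x$ for the others. In view of Theorem 2.1, $\Lambda$ is nonconstant exactly when the formula is satisfiable. The function $M$ has polynomial size and bounded integer coefficients, so rational data $(\mathcal A,b,C)$ can be computed in polynomial time. □

## 6 Proof of Lemma 5.1

We rescale the variables so that the barrier problem converges to one in which $x$ separates from the rest.

For general $\rho$, the first equation of (1.3) says that

$$X=(1-\theta)\big(M(x,u)+\vartheta I\big),\qquad \vartheta=\frac{\rho\theta}{1-\theta}.$$

The other two equations are the optimality conditions for minimizing

$$\frac{\big((1-\theta)C+\theta\rho I\big)\bullet X}{\nu\rho^2}-\ln\det X$$

over this affine space. Hence the center corresponds to the unique minimizer of the convex function

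$$B(x,u)=\frac{(1-\theta)^2}{\rho^2\nu}\,C\bullet M+\frac{\theta(1-\theta)}{\rho\nu}\,\mathrm{Tr}\,M-\ln\det(M+\vartheta I).\tag{6.1}$$

Take any sequence satisfying (2.2). Suppose first that $p<2$ or that there are no shifted gates.

**Rescaling.** Evaluate all orders at the current exponent $\ln\theta/\ln\nu$, and make the linear substitution

$$g=\nu v_0,\qquad u_i=\nu^{\mathrm{ord}\,u_i}v_i.$$

By induction, the order of every variable lies strictly between 0 and the exponent. Orders are continuous in the exponent, so both gaps stay bounded away from zero along the tail of the sequence. Therefore every input $a$ satisfies

$$(a+\vartheta)/\nu^{\mathrm{ord}\,a}\to\hat a,$$

uniformly on bounded sets of $(x,v)$. Here $\hat a=\rho$ if $a=0$, and $\hat a=\ell(x)$ if $a=\ell$. If $a$ is a sum, then $\hat a$ is the sum of the $v_i$ over its summands of least order. The last case uses regularity of $p$.

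After division by suitable powers of $\nu$, the determinants of the two blocks of a gate in $M+\vartheta I$ tend to $\hat a_i\hat a_i'-v_i^2$ and $v_i$. Similarly, each guard tends to the rescaled variable $v_t$ of $t$, because $\mathrm{ord}\,u_i>\mathrm{ord}\,t$. The first term of (6.1) tends to $cv_0/\rho^2$, by the hypothesis on $C$. The second tends to zero, because $\theta/\nu\to0$.

Let $n_0$ be the number of guards. Up to additive terms that depend only on $(\theta,\nu)$, the function $B$ thus converges to

$$F(x,v)=-\ln\det S(x)-{\sum}'\ln\ell(x)+\frac{cv_0}{\rho^2}-\ln v_0-n_0\ln v_t-\sum_{i\ge1}\Big(\ln v_i+\ln(\hat a_i\hat a_i'-v_i^2)\Big).$$

The convergence is uniform on compact subsets of the open set where $x\in\mathcal K^\circ$ and all arguments of the logarithms are positive.

**Separation.** Put $v_0=\bar v_0$ and $v_i=w(u_i)\bar v_i$. Since the summands of least order have equal weights, $\hat a=w(a)\bar a$, where $\bar a$ is $\rho$, or 1, or a sum of variables $\bar v_i$. Moreover $w(a_i)w(a_i')=w(u_i)^2$ and $w(t)=1$. So each gate contributes $-3\ln w(u_i)$ plus a function of $\bar v$, and

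$$F=\Phi_p(x)+F_0(\bar v),$$

$$F_0(\bar v)=\frac{c\bar v_0}{\rho^2}-\ln\bar v_0-n_0\ln\bar v_t-\sum_{i\ge1}\Big(\ln\bar v_i+\ln(\bar a_i\bar a_i'-\bar v_i^2)\Big).$$

The function $F_0$ is strictly convex, and its domain is nonempty and independent of $x$. On that domain $\bar v_i^2<\bar a_i\bar a_i'$, so $|\bar v_i|=O(1+\bar v_0)$ by induction. Every argument of a logarithm is therefore $O((1+\bar v_0)^2)$. Because of the linear term, $F_0$ tends to infinity both at the boundary of its domain and at infinity. It has a unique minimizer. Consequently $F$ has a unique minimizer, of the form $(x(p),v^*)$.

**Convergence of the minimizers.** Take a small closed ball about $(x(p),v^*)$ in the coordinates $(x,v)$, inside the domain of $F$. The minimum of $F$ on the boundary of the ball exceeds its value at the center. By uniform convergence, the same is eventually true of $B$. Since $B$ is convex in these coordinates, its minimizer then lies inside the ball.

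Hence the minimizers converge to $(x(p),v^*)$. All variables have positive order, so $u\to0$ and $X(\theta,\nu)\to M(x(p),0)$.

**Shifted gates with $p>2$.** For each such gate substitute $u_i=\nu v_0+\sqrt\theta\,v_i$ instead. This is again a linear change of variables. As $\sqrt\theta=o(\nu)$, we have $u_i/\nu\to v_0$. So $u_i$ acts as $g$ in later inputs, in agreement with its assigned order and weight.

The two blocks of the gate contribute $-\ln v_0-\ln(\rho\ell(x)-v_i^2)$ to $F$. With $v_i=\sqrt{\ell(x)}\,\bar v_i$, this becomes

$$-\ln\ell(x)-\ln\bar v_0-\ln(\rho-\bar v_i^2).$$

The first term is the contribution listed in (5.1). The other two belong to $F_0$, which remains strictly convex with compact sublevel sets. The rest of the argument is unchanged. □

## 7 Concluding Remarks

The ratio $\eta_1/\eta_2$ can decide which optimal solution an infeasible algorithm approaches. Under Assumption A and strict complementarity, every exponent in $(1,2)$ leads the centers to the analytic center, whether or not a strictly feasible point exists. This range cannot be enlarged. When the singularity degree is at most one, every exponent above 2 gives the same limit as performing facial reduction first. For singularity degree two, an exponent exponential in $n$ may be needed before the limit stops changing.

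Two questions remain open. The largest possible number of critical exponents lies between $2^{\Omega(n)}$ and $2^{O(n^2)}$, and we have not determined its order. We have also not classified the limits along the curves $\theta=c\nu^q$ when $q$ is critical.
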